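# LIKELIHOOD RATIO OF MULTILAYER NEURAL NETWORKS WITH POLYNOMIALLY MANY REDUNDANT UNITS

Claude

*Autonomous unpublished manuscript*

The log likelihood ratio of a tanh network with two or more redundant hidden units is known to be at least of order $\log n$. This paper finds its exact first-order asymptotics when the number $H$ of hidden units grows with the sample size $n$. For $d$-dimensional inputs and a true network with $o(H)$ units, it equals $(\frac12+o_p(1))H\log(n^d/H)$. The formula is proved for $H\le n^{1-\eta}$ if $d=1$ and for $H\le n^{d/(2d-1)}$ if $d\ge2$, under conditions that cover Gaussian and logistic noise. The hidden weights are unrestricted, and the output weights may be as large as $\exp(n^{o(1)})$. The lower bound needs no restriction on the weights and no differentiability or moment condition on the noise.

*Key words and phrases.* Likelihood ratio, unidentifiable model, neural networks, growing width, metric entropy.

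## 1. Introduction

When a neural network has more hidden units than the true function requires, its true parameter is not unique, and the chi-square theory of the log likelihood ratio (LR) fails. For a fixed network with parameters in a suitable compact set, the LR still has a limit law [Rynkiewicz (2010)]. Without compactness it diverges, as Hartigan (1985) found for normal mixtures.

Fukumizu (2003) considered a fixed tanh network with scalar input and at least two redundant units. Under smoothness and moment conditions on the noise, he showed that the LR exceeds $\delta\log n$ with probability bounded away from zero, for some $\delta>0$. For Gaussian noise, logarithmic lower bounds were obtained by Hagiwara, Hayasaka, Toda, Usui and Kuno (2001) and Hagiwara (2002). Fukumizu and Hagiwara (2003) gave $O_p(\log n)$ upper bounds for fixed regression classes, and Hagiwara and Fukumizu (2008) related overfitting to the size of the weights. For step functions and splines in one variable with many pieces, say $k$, the corresponding order is $k\log(en/k)$ [Gao, Han and Zhang (2020); Shen, Han and Han (2020)]. For a network with $H$ units and output weights bounded by $B$, standard covering arguments give $O_p(H\log(nB))$. None of these results determines the leading term for a network of growing width.

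The main result of this paper, Corollary 1, is
$$
\mathrm{LR}=\Big(\frac12+o_p(1)\Big)H\log\frac{n^d}{H}. \tag{1}
$$
At width $H=n^\gamma$, each redundant unit thus contributes $\frac12(d-\gamma)\log n$. The lower half of (1), Theorem 3, contains Fukumizu's bound, with an explicit constant and weaker assumptions, and is uniform in the width. In the upper half, Theorem 4, the weight bound enters only through $\log\log(nB)$.

The factor $\frac12$ has a geometric explanation. A steep unit with no close neighbor makes a jump that the other units cannot cancel, so its output weight must be small and its exact position hardly matters. Precise positions are needed only for units with a close neighbor, and such units share the cost of describing a position.

Section 2 proves two general bounds for regression, and Section 3 applies them to networks.

## 2. Bounds on the likelihood ratio in regression models

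### 2.1. Preliminaries

In this section the inputs are fixed. Let $r(y|u)$, $u\in\mathbb R$, be densities with respect to a measure $\mu_y$. Let $Y_1,\dots,Y_n$ be independent with densities $r(\cdot|u_i)$, where $|u_i|\le A$. For $g\in\mathbb R^n$ put
$$
\ell_i(v)=\log\frac{r(Y_i|u_i+v)}{r(Y_i|u_i)},\qquad L_n(g)=\sum_i\ell_i(g_i),\qquad |g|_*^2=\sum_i\min(g_i^2,1).
$$
The Euclidean norm on $\mathbb R^n$ is $\|\cdot\|$. The positive constants $c,C$ may change from line to line and depend only on quantities that do not vary with $n$. Throughout, $n$ is sufficiently large.

**CONDITIONS ON THE NOISE MODEL.**

**N1.** The density $r(y|u)$ is positive and continuous in $u$, and different values of $u$ give different laws.

**N2.** In addition, $\log r(y|u)$ is of class $C^2$ in $u$, with $-\kappa\le\partial_u^2\log r(y|u)\le0$ for a constant $\kappa$, and the Fisher information is bounded away from zero on compact sets.

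The Gaussian, logistic and probit models satisfy N2. Since $Ee^{L_n(g)}=1$, every nonrandom finite set $\mathcal N\subset\mathbb R^n$ satisfies
$$
\operatorname{Prob}\Big(\max_{\mathcal N}L_n\ge\log|\mathcal N|+t\Big)\le e^{-t}. \tag{2}
$$

Under N2, the scores $\xi_i=\ell_i'(0)$ satisfy
$$
\xi_iv-\kappa v^2/2\le\ell_i(v)\le\xi_iv,\qquad\text{and hence}\qquad Ee^{v\xi_i}\le e^{\kappa v^2/2}. \tag{3}
$$
Thus $\xi_i$ has mean zero, bounded fourth moment and variance at least $c$. The Hölder and Paley–Zygmund inequalities give $\operatorname{Prob}(\pm\xi_i\ge c)\ge c$ for both signs. The total variation distance between $r(\cdot|u_i)$ and $r(\cdot|u_i+v)$ is therefore
$$
E(1-e^{\ell_i(v)})^+\ge E(1-e^{\xi_iv})^+\ge c\min(|v|,1).
$$
The squares of this distance and of the Hellinger affinity sum to at most one, so
$$
E\exp\{L_n(g)/2\}\le\exp(-c|g|_*^2). \tag{4}
$$

We use two published results.

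**(W)** If $s\ge l$, then $s$ polynomials of degree at most $D\ge1$ in $l$ real variables realize at most $(8eDs/l)^l$ sign vectors in $\{-1,0,1\}^s$ [Warren (1968), in the form given by Goldberg and Jerrum (1995)].

**(H)** There is an absolute $c>0$ with the following property. Let $Q_n$ be the empirical measure of an i.i.d. sample from $Q$. Let $\mathcal F$ be a suitably measurable class of $[0,1]$-valued functions whose restriction to any $2n$ points has a $c\nu$-net of size at most $N$ in the maximum norm. With probability at least $1-4Ne^{-c\nu n}$, all $f\in\mathcal F$ satisfy $Qf\le3Q_nf+\nu$ and $Q_nf\le3Qf+\nu$ [Haussler (1992), Theorem 3].

### 2.2. A lower bound from almost disjoint sets

Like Hartigan (1985) and Fukumizu (2003), we use many nearly independent perturbations. In place of a normal approximation we change the measure on sets of logarithmic size, as in the law of Erdős and Rényi (1970).

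**THEOREM 1.** *Assume* N1 *and fix $s,\eta>0$. Let $S_1,\dots,S_N$, $N\le n^s$, be ordered lists of distinct indices, each of length at least $(\log n)^{3/2}$. Suppose that two lists share at most $s$ indices and that each list meets at most $fN$ others. Let $1\le k\le Nn^{-\eta}$ and $fk\le n^{-\eta}$. Then for every $\varepsilon>0$, with probability tending to one uniformly in the lists and the $u_i$, there are $k$ disjoint initial segments of lists whose union $I$ satisfies*
$$
L_n(1_I)\ge(1-\varepsilon)k\log(N/k).
$$

**PROOF.** Let $\varepsilon<1/4$, and put
$$
Z_i=\min(\ell_i(1),T),\qquad p_i=Ee^{Z_i}=\int\min\{r(y|u_i+1),e^Tr(y|u_i)\}\,d\mu_y .
$$
By Scheffé's lemma, $u\mapsto r(\cdot|u)$ is continuous in $L^1$. By Dini's theorem, $p_i\to1$ uniformly in $u_i$ as $T\to\infty$.

Tilt the law of $Y_i$ by the density $e^{Z_i}/p_i$. The tilted law tends uniformly in total variation to $r(\cdot|u_i+1)$, whose distance from $r(\cdot|u_i)$ is bounded below by compactness. The tilted mean $\mu_i$ of $Z_i$ equals $\log p_i$ plus the Kullback–Leibler divergence of the tilted law from the original one. Pinsker's inequality gives $\mu_i\ge c_0>0$ for all large $T$, with $c_0$ independent of $T$. Fix such a $T$ for which also $p_i\ge\max(\frac12,e^{-\varepsilon c_0})$. The tilted variances are bounded, because $z^2e^z$ is bounded for $z\le T$.

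Let $\lambda=(1-4\varepsilon)\log(N/k)$, which is of order $\log n$. Let $I_a$ be the shortest initial segment of $S_a$ with $\sum_{I_a}\mu_i\ge\lambda$. It exists, and $c_0|I_a|\le\sum_{I_a}\mu_i\le\lambda+T$. Define
$$
W_a=1\Big\{\Big|\sum_{i\in I_a}Z_i-\lambda\Big|\le\varepsilon\lambda\Big\}\prod_{i\in I_a}\frac{e^{Z_i}}{p_i}.
$$
Chebyshev's inequality under the tilted law gives $\frac12\le EW_a\le1$. Moreover $W_a\le e^{(1+3\varepsilon)\lambda}$, and $EW_aW_b\le(2e^T)^s$ for $a\ne b$.

Put $\nu=k\lambda$. Given the data, mark the lists independently, list $a$ with probability $\nu W_a/N\le\lambda(k/N)^\varepsilon\le1$. The expected number of pairs of marked lists that meet is at most $C\nu^2f=o(\nu)$. The marks of two disjoint lists are unconditionally independent. Hence the number of marks has mean at least $\nu/2$ and variance $O(\nu)$.

With probability tending to one, at least $\nu/8\ge k$ marked lists therefore meet no other marked list. Each of them has $\sum_{I_a}\ell_i(1)\ge(1-\varepsilon)\lambda$. Since $\varepsilon$ is arbitrary, the theorem follows. $\square$

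### 2.3. An upper bound from polynomial families

Fix $C_0\ge1$. Let $1\le m\le n$ and $\Lambda\ge\log n$. Call $V\subset\mathbb R^n$ a *polynomial family* if it is the image of a polynomial map of degree at most $\Lambda^{C_0}$ in at most $C_0m$ variables, and its linear span has dimension at most $m\Lambda^{C_0}$.

The next theorem says that maximizing within a family costs only $O(m\log\Lambda)$. The choice of the family costs its description length, as in Barron and Cover (1991).

**THEOREM 2.** *Assume* N2. *Let $F\subset[-e^{2\Lambda},e^{2\Lambda}]^n$ be nonrandom, with $\log|F|\le C_0m\Lambda$ and $|g|_*^2\le C_0m\Lambda$ for all $g\in F$. Suppose that each $g\in F$ is within Euclidean distance $(m/\Lambda)^{1/2}$ of one of $N$ nonrandom polynomial families. Then, with probability at least $1-C/\log n$,*
$$
\max_FL_n\le(1+2/\Lambda)\log N+Cm\log\Lambda .
$$

**PROOF.** Choose for each $g\in F$ an approximating vector in one of the families. Apply Lemma 1 of the Appendix to the vectors chosen in each family. This gives a set $\mathcal N$ with $|\mathcal N|\le N\Lambda^{Cm}$ and, for each $g\in F$, nonrandom $\hat g\in\mathcal N$ and $\vartheta\in[0,1]^n$ such that
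$$
\sum_i(1-\vartheta_i)\le m/\Lambda,\qquad \|w\|^2\le4m/\Lambda,\qquad\text{where } w=\hat g-\vartheta g .
$$
Here $\vartheta g$ is the coordinatewise product.

By (2), (3) and union bounds, the following hold with probability at least $1-C/n$:

- $|\sum_i\xi_iw_i|\le Cm$ for every $g\in F$;
- $\max_i|\xi_i|\le\Lambda$;
- $\ell_i(\pm2^j)\le4\Lambda$ for all $i$ and all integers $0\le j\le3\Lambda$.

Since $\ell_i$ is concave and $\ell_i(0)=0$, the last two give $\ell_i(v)\le8\Lambda$ for $|v|\le e^{2\Lambda}$. Therefore
$$
L_n(\vartheta g)\ge\sum_i\vartheta_i\ell_i(g_i)\ge L_n(g)-8m .
$$
With $\alpha=1/\Lambda$, concavity and (3) now give
$$
L_n((1-\alpha)\hat g)\ge(1-\alpha)L_n(\vartheta g)+\alpha L_n\Big(\frac{1-\alpha}{\alpha}w\Big)\ge(1-\alpha)L_n(g)-Cm .
$$
Apply (2) to $(1-\alpha)\mathcal N$ with $t=m\log\Lambda$. $\square$

## 3. Likelihood ratio of wide multilayer perceptrons

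### 3.1. The model

Fix the input dimension $d$. The perceptron with $H$ hidden units is
$$
\varphi(x;\theta)=b_0+\sum_{j=1}^Hb_j\tanh(a_j\cdot x+c_j),\qquad x\in\mathbb R^d .
$$
The pairs $(X_i,Y_i)$ are i.i.d. The input $X_i$ has law $Q$, and $Y_i$ has conditional density $r(\cdot|\varphi_0(X_i))$. For $1\le B\le\infty$ define
$$
\mathrm{LR}_n(H,B)=\sup_{\theta:\ \max_j|b_j|\le B}\ \sum_{i=1}^n\log\frac{r(Y_i|\varphi(X_i;\theta))}{r(Y_i|\varphi_0(X_i))}.
$$
The $a_j$ and $c_j$ are never restricted. Fukumizu's statistic is the case $d=1$, $B=\infty$.

The true function $\varphi_0$ is a network with $K\le H$ units and output weights at most $B$ in absolute value, and $\sup|\varphi_0|\le A$. The quantities $H,K,B,\varphi_0$ may depend on $n$, while $A,Q,r$ are fixed. We identify a function with its vector of values at the inputs, so that Section 2 applies conditionally with $u_i=\varphi_0(X_i)$.

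**CONDITION ON THE INPUT (IN).** The law $Q$ has a density $q$ satisfying one of the following.

(a) The density is positive, $\log q$ is locally Lipschitz with $|\nabla\log q(x)|\le C(1+|x|)^C$ a.e., and $E\exp(|X_1|^c)<\infty$ for some $c>0$.

(b) The dimension is one, and $q$ lies between positive constants on a compact interval and vanishes elsewhere.

Case (a) includes all nondegenerate normal laws and their finite mixtures.

Under IN we fix $R=(\log n)^C\ge4$ such that $\max_i|X_i|\le R$ with probability tending to one. In case (a) we also fix $\omega=(\log n)^{-C}\le\frac12$ such that $q$ varies by a factor of at most two on each ball of radius $2\omega$ centered in $\{|x|\le R+1\}$. Since $q$ integrates to one, it follows that $q(x)\le(\log n)^C$ for $|x|\le R+1$. This bound also holds in case (b).

### 3.2. Lower bound for the likelihood ratio

**THEOREM 3.** *Assume* N1. *If $d=1$, assume that $Q$ has no atoms; if $d\ge2$, assume* IN. *Fix $\eta\in(0,1)$, and suppose that $k=\lfloor(H-K)/2\rfloor$ satisfies $1\le k\le n^{1-\eta}$. Then for every $\varepsilon>0$ and $1\le B\le\infty$,*
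$$
\operatorname{Prob}\Big(\mathrm{LR}_n(H,B)\ge(1-\varepsilon)\,k\log\frac{n^d}{k}\Big)\to1 .
$$

**REMARK.** For $d=1$ and fixed $H$, this gives Corollary 1 of Fukumizu (2003) with every $\delta<\lfloor(H-K)/2\rfloor$. His conditions NM2 and NM3 are not needed.

**PROOF OF THEOREM 3.** For $d=1$, sort the inputs and cut them into $N\sim n/(\log n)^2$ consecutive lists of length $\lceil(\log n)^2\rceil$. Theorem 1 applies with $f=0$, and $\log(N/k)\sim\log(n/k)$.

For $d\ge2$, fix $0<\delta<\eta/4$. In a fixed small spherical cap choose an $n^{-1+\delta}$-separated set of unit vectors $\zeta$, of size of order $n^{(d-1)(1-\delta)}$. Let $t$ run over the multiples of $n^{-1+\delta}$ in $[0,1]$. This gives $N\asymp n^{d(1-\delta)}$ slabs
$$
\{x:|\zeta\cdot x-t|\le(\log n)^2/n\}.
$$
List the inputs of each slab in increasing order of $\zeta\cdot X_i$. By Chernoff's bound, with probability tending to one all lists have length between $(\log n)^{3/2}$ and $(\log n)^C$. Parallel slabs are disjoint, so each input lies in at most a fraction $n^{-1+\delta}$ of the slabs. We may thus take $f=n^{-1+2\delta}$.

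Within $\{|x|\le R\}$, the intersection of two slabs has $Q$-measure at most $(\log n)^Cn^{-1-\delta}$. It contains more than $s$ inputs with probability at most $n^{-s\delta/2}$. A union bound with $s=\lceil5d/\delta\rceil$ shows that Theorem 1 applies, with $\eta/2$ in place of $\eta$. Also $\log(N/k)\ge(1-2d\delta)\log(n^d/k)$.

In both cases an initial segment has the form $\{i:t'<\zeta\cdot X_i<t''\}$, with no input on the boundary. At the inputs, its indicator is the limit as $\alpha\to\infty$ of
$$
\tfrac12\tanh\{\alpha(\zeta\cdot x-t')\}-\tfrac12\tanh\{\alpha(\zeta\cdot x-t'')\}.
$$
Adding $k$ such pairs to $\varphi_0$ uses at most $H$ units. By continuity, $\mathrm{LR}_n(H,B)\ge L_n(1_I)$ for the set $I$ of Theorem 1. Since $\delta$ is arbitrary, the proof is complete. $\square$

### 3.3. Upper bound and exact asymptotics

**THEOREM 4.** *Assume* N2 *and* IN. *Let $1\le B<\infty$ and $m=H+K+2\le n$, and put*
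$$
\chi=\max\Big\{\frac12\log\frac{n^d}{m},\ (d-1)\log m\Big\}.
$$
*There is a constant $C$, depending only on $d,Q,r,A$, such that*
$$
\operatorname{Prob}\big(\mathrm{LR}_n(H,B)\le m\chi+Cm\log\log(nB)\big)\to1 .
$$

Together with Theorem 3, this determines the leading term.

**COROLLARY 1.** *Assume* N2 *and* IN. *Suppose that $H\to\infty$, $K=o(H)$ and $1\le B\le\exp(n^{o(1)})$. Suppose also that $H\le n^{1-\eta}$ for some $\eta>0$ if $d=1$, and that $H\le n^{d/(2d-1)}$ if $d\ge2$. Then*
$$
\frac{\mathrm{LR}_n(H,B)}{H\log(n^d/H)}\longrightarrow\frac12\qquad\text{in probability.}
$$

**REMARK.** The range includes $H\le\sqrt n$ in every dimension. With Gaussian noise, passing each of $H/2$ thin slabs through $d$ of the largest residuals gains at most about $\frac12dH\log(n/H)$. For $d\ge2$ and polynomial $H$, the LR is larger than this by a constant factor.

**PROOF OF THEOREM 4.** Put $\Lambda=\log(nB)$. Let $\mathcal G$ be the class of networks with $m-2$ units and all $|b_j|\le2B$. It contains every admissible difference $\varphi(\cdot;\theta)-\varphi_0$, and its members are bounded by $e^{2\Lambda}$. We verify the assumptions of Theorem 2 in four steps.

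(a) *Localization.* On any $2n$ points, $\mathcal G$ splits into $e^{Cm\Lambda}$ classes of diameter at most $e^{-5\Lambda}$ in the maximum norm. To see this, round the $b_j$ and the values of each tanh unit to multiples of $e^{-7\Lambda}$. The rounded values of one unit are determined by the signs of $Cne^{7\Lambda}$ affine functions of $(a_j,c_j)$. By (W) there are $e^{C\Lambda}$ possibilities per unit.

On the event $\max_i|\xi_i|\le\Lambda$ we have $|\ell_i'(v)|\le\Lambda+\kappa|v|$, so $L_n$ varies by at most one within a class. The same is true of $|\cdot|_*^2$. Apply (4) and Markov's inequality to one member of each class, and apply (H) to the functions $\min(g^2,1)$ with $\nu=Cm\Lambda/n$. With probability tending to one, every $g\in\mathcal G$ with $L_n(g)\ge0$ satisfies
$$
|g|_*^2\le Cm\Lambda,\qquad n\int\min(g^2,1)\,dQ\le Cm\Lambda . \tag{5}
$$
From each class that contains a function satisfying (5), choose one such function. The resulting set $F$ depends only on the inputs, and $\mathrm{LR}_n(H,B)\le\max_FL_n+1$ with probability tending to one.

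By (W) and (H) we may further assume that all $|X_i|\le R$ and that every slab $S$ satisfies
$$
\#\{i:X_i\in S\}\le3nQ(S\cap\{|x|\le R\})+C\Lambda . \tag{6}
$$

(b) *Rounding the hyperplanes.* Fix $g\in F$ and absorb its constant units into $b_0$. Write the argument of unit $j$ as $z_j=\alpha_jh_j$, where $\alpha_j>0$, $h_j(x)=\zeta_j\cdot x-t_j$ and $|\zeta_j|=1$. We identify $\pm h_j$ with the hyperplane $\{h_j=0\}$. Let $\mathcal H$ be the space of hyperplanes with $|t|\le3R$, with the metric
$$
\Delta(h,h')=\min_\pm\sup_{|x|\le R}|h(x)\mp h'(x)|=\min_\pm\big(R|\zeta\mp\zeta'|+|t\mp t'|\big).
$$
Call a unit *remote* if its hyperplane is not in $\mathcal H$. To the hyperplanes of the other units add two auxiliary members of $\mathcal H$, which in case IN(b) are the endpoints of the support. For this family of between $2$ and $m$ hyperplanes, repetitions allowed, put
$$
\Phi_j=1+\sum_{k\ne j}\frac1{\Delta(h_j,h_k)},\qquad
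\tau_j=\frac{\Lambda^{-C_1}}{\Phi_j},\qquad
\rho_j=\max\Big(\frac{\Lambda^{-C_2}}{\Phi_j},\frac1n\Big). \tag{7}
$$
Here $\Phi_j=\infty$ is allowed, $C_1$ is the constant of Lemma 2, and $C_2=2C_1+8$.

By Lemma 3 there is a set $\Xi$ of at most $m\Lambda^C$ hyperplanes that contains, for each $j$, some $\hat h_j$ within $\rho_j$ of $h_j$. The set $\Xi$ belongs to a fixed collection of size at most $e^{m\chi}\Lambda^{Cm}$. Fix an orientation of each member of $\Xi$. Changing the signs of $h_j$ and $b_j$ if necessary, we have $|h_j-\hat h_j|\le\rho_j$ at all inputs.

(c) *Polynomial descriptions of the units.* The function tanh is analytic and bounded on $|\operatorname{Im}z|\le1$. By Bernstein's approximation theorem, a polynomial $p$ of degree at most $C\Lambda^2$ is within $e^{-10\Lambda}$ of tanh on $[-15\Lambda,15\Lambda]$.

A *pattern* is an element $\pi$ of $\{-,0,+,*\}^n$. For an affine function $z$, let $\psi_\pi(z)\in\mathbb R^n$ have $i$th entry $-1$, $p(z(X_i))$, $1$ or $0$ according as $\pi_i$ is $-$, $0$, $+$ or $*$. Any unordered list of at most $2m$ patterns $\pi_l$ defines the set
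$$
\Big\{\beta_0\mathbf 1+\sum_l\beta_l\psi_{\pi_l}(z_l):\ \beta_l\in\mathbb R,\ z_l\text{ affine}\Big\}. \tag{8}
$$
This is a polynomial family for a constant $C_0$ depending on $d$, because polynomials of degree $C\Lambda^2$ in $x$ form a space of dimension at most $\Lambda^C$.

The entry of $\psi_\pi(z)$ is within $e^{-10\Lambda}$ of $\tanh z(X_i)$ if $\pi_i=\pm$ and $\pm z(X_i)\ge6\Lambda$, or if $\pi_i=0$ and $|z(X_i)|\le15\Lambda$. The *exact symbol* of $z$ at $i$ is the sign of $z(X_i)$ if $|z(X_i)|\ge6\Lambda$, and $0$ otherwise.

For a remote unit, $z_j$ has constant sign and varies by a factor of at most two over the inputs. One of the three constant patterns without stars is therefore accurate.

For any other unit, let $s_j$ be the least integer power of two that is at least $6\Lambda/\alpha_j+\rho_j$, and put
$$
I_j=\{i:|\hat h_j(X_i)|\le s_j\}.
$$
Given $\hat h_j$, there are at most $C\Lambda$ possibilities for $I_j$, since $s_j\ge1/n$ and all $s_j\ge4R$ give the same set. Outside $I_j$ we use the sign of $\hat h_j(X_i)$, which is accurate. On $I_j$ we distinguish three cases, with a constant $C_3$ to be fixed in (d).

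1. If $\alpha_j\rho_j\le1$, use $0$. This is accurate because $|z_j|\le\alpha_j(s_j+\rho_j)\le15\Lambda$ there.
2. If $\alpha_j\rho_j>1$ and $|I_j|\le\Lambda^{C_3}$, use the exact symbols. By (W) there are at most $\Lambda^C$ possibilities.
3. Otherwise use $*$.

Given $\Xi$, each unit's pattern lies in a set of size at most $m\Lambda^C$. The number of unordered lists of at most $m$ such patterns is at most $\binom{m\Lambda^C+m}{m}\le\Lambda^{Cm}$.

(d) *The starred entries.* Let $J$ be the set of units in case 3. For $j\in J$, the inputs indexed by $I_j$ lie in
$$
S_j=\{x:|h_j(x)|\le15\Lambda\rho_j,\ |x|\le R\}.
$$
If $\rho_j=1/n$, then $nQ(S_j)\le\Lambda^C$. For large $C_3$, (6) therefore forces $\rho_j=\Lambda^{-C_2}/\Phi_j$ and $|I_j|\le6nQ(S_j)$ for all $j\in J$. In particular $\alpha_j\tau_j\ge\Lambda^4$. Lemma 2 with $\sigma=15\Lambda^{1+C_1-C_2}$, together with (5), gives
$$
\sum_{j\in J}|I_j|\min(b_j^2,1)\le Cm\Lambda^{2+2C_1-C_2}\le m/\Lambda^5 . \tag{9}
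$$

The part of $g$ omitted in (c) is $\sum_Jb_jv_j$, where $v_j$ equals $\tanh z_j(X_i)$ on $I_j$ and zero elsewhere. We approximate it by Maurey's sampling argument [Pisier (1981)]. Keep all terms with $|b_j|>1$; by (9) there are at most $m/\Lambda^5$ of them. Keep each other term independently with probability $1/\Lambda$, and multiply it by $\Lambda$ if it is kept. The expected squared Euclidean error is at most $m/\Lambda^4$, again by (9). Hence some outcome keeps at most $4m/\Lambda$ terms and has squared error at most $3m/\Lambda^4$.

Represent each kept term by one more pattern, with the exact symbols on $I_j$ and $*$ elsewhere. By (W) there are at most $n^C$ patterns of this kind, so the extra patterns can be chosen in at most $e^{Cm}$ ways. Replacing tanh by $p$ or $\pm1$ changes each coordinate by at most $e^{-8\Lambda}$ in total.

Thus every $g\in F$ is within $(m/\Lambda)^{1/2}$ of one of at most $e^{m\chi}\Lambda^{Cm}$ families (8), and these families depend only on the inputs. Since $\chi\le d\Lambda$, Theorem 2 completes the proof. $\square$

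**PROOF OF COROLLARY 1.** We have $k\sim H/2$ and $m\sim H$, and $\log(n^d/H)$ is of order $\log n$. The inequality $H\le n^{d/(2d-1)}$ is equivalent to $(d-1)\log H\le\frac12\log(n^d/H)$, so $\chi\sim\frac12\log(n^d/H)$. Finally $\log\log(nB)=o(\log n)$. Apply Theorems 3 and 4. $\square$

## 4. Conclusion

The logarithmic lower bound for redundant tanh networks has been extended to the exact asymptotic formula (1), which holds for polynomially growing width in every fixed input dimension.

Two cases are not settled here. For $B=\infty$, only the lower bound is proved. For $d\ge2$ and $H=n^\gamma$ with $d/(2d-1)<\gamma<1$, the other assumptions of Corollary 1 being kept, the theorems place $\mathrm{LR}_n/(H\log n)$ asymptotically between $(d-\gamma)/2$ and $(d-1)\gamma$. These constants differ by a factor less than two.

## APPENDIX

**Lemmas for Theorems 2 and 4.** The first lemma must allow vectors with some very large coordinates, which occur in logistic regression. Its proof combines leverage score sampling [see Cohen et al. (2015)] with the device, used by Karger (1993), of counting objects through the probability that they survive a random process.

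**LEMMA 1.** *Let $V_0$ be a subset of a polynomial family, with $\log|V_0|\le C_0m\Lambda$. Suppose that $\|g\|\le e^{3\Lambda}$ and $|g|_*^2\le3C_0m\Lambda$ for all $g\in V_0$. There is a set $\mathcal N$ of at most $\Lambda^{Cm}$ vectors such that each $g\in V_0$ has $\hat g\in\mathcal N$ and $\vartheta\in[0,1]^n$ with*
$$
\sum_i(1-\vartheta_i)\le m/\Lambda,\qquad\|\hat g-\vartheta g\|^2\le m/\Lambda .
$$

**PROOF.** Let $M\le\min(n,m\Lambda^{C_0})$ be the dimension of the span of the family; we may assume $M\ge1$. In an orthonormal basis, $g_i=v_i\cdot\beta$ with $\beta\in\mathbb R^M$, $|\beta|=\|g\|$ and $|v_i|\le1$. Put $T=m\Lambda^{C_0+3}$. For a positive definite matrix $\Gamma$ let
$$
w_i=\min(v_i^\top\Gamma^{-1}v_i,1),
$$
and call $\Gamma$ *admissible* if $\sum_iw_i\le T+1$.

(a) *Covering by ellipsoids.* Start from $\Gamma=e^{-6\Lambda}I$. While $\Gamma$ is not admissible, the weights with $w_i\ge1/n$ sum to more than $T$. Choose one of these indices with probability proportional to $w_i$, and add $v_iv_i^\top/w_i$ to $\Gamma$.

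Each step at least doubles the determinant, and after $t$ steps all eigenvalues are at most $1+nt$. Thus $2^t\le\{e^{6\Lambda}(1+nt)\}^M$. This fails at $t_*=\lceil20M\Lambda\rceil$, so the process stops in fewer than $t_*$ steps.

Fix $g\in V_0$. A step increases $\beta^\top\Gamma\beta$ by $g_i^2/w_i$, and conditionally on the past
$$
E\big(1-e^{-g_i^2/w_i}\big)\le\frac1T\sum_i\min(w_i,g_i^2)\le\frac{3C_0m\Lambda}{T}.
$$
The total increase $Z$ therefore satisfies $Ee^{-Z}\ge(1-3C_0m\Lambda/T)^{t_*}\ge e^{-m}$. Hence
$$
\operatorname{Prob}(Z\le2m)\ge e^{-m}-e^{-2m}\ge e^{-m}/2 .
$$
Run the process independently $\lceil2e^m(1+\log|V_0|)\rceil$ times. By a union bound, some outcome gives at most $\Lambda^{Cm}$ admissible matrices such that each $g\in V_0$ has $\beta^\top\Gamma\beta\le3m$ for one of them.

(b) *Discretizing one ellipsoid.* Fix an admissible $\Gamma$ and put $I=\{i:w_i=1\}$. Choose linear coordinates $y$ for $\beta$ in which
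$$
\beta^\top\Gamma\beta=|y|^2,\qquad\sum_{i\notin I}g_i^2=\sum_k\gamma_ky_k^2 .
$$
Taking traces gives $|I|+\sum_k\gamma_k=\sum_iw_i\le T+1$. Let $\delta=\Lambda^{-C_0-5}$. Classify the members of $V_0$ with $|y|^2\le3m$ by three sets of data:

1. the indices $k$ with $|y_k|>\Lambda$, and $\lfloor y_k/\delta\rfloor$ for these indices;
2. the signs of $y_k-j\delta$, for all $k$ and all integers $|j|\le\Lambda/\delta+1$;
3. the signs of $g_i\pm\delta(1+\delta)^j$ for $i\in I$ and $0\le j\le C\Lambda/\delta$, where $C$ is large enough for this grid to pass $e^{3\Lambda}$.

The first item involves at most $3m/\Lambda^2$ indices, so it has at most $e^{Cm}$ values. The other two involve at most $m\Lambda^C$ polynomials of degree at most $\Lambda^{C_0}$ in the parameters of the family. After padding to $\lfloor C_0m\rfloor$ variables, (W) bounds the number of classes by $\Lambda^{Cm}$.

For each class, let $\hat g$ agree outside $I$ with one of its members. For $i\in I$, put $\hat g_i=0$ if $|g_i|<\delta$. Otherwise round $g_i$ toward zero to the grid in item 3. These values depend only on the class. Put $\vartheta_i=\hat g_i/g_i$ for the coordinates rounded to the grid, and $\vartheta_i=1$ for all others. Two members of a class differ by at most $\delta$ in each $y_k$. Therefore
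$$
\sum_i(1-\vartheta_i)\le\delta(T+1),\qquad\|\hat g-\vartheta g\|^2\le\delta^2(T+1),
$$
and both are at most $m/\Lambda$. $\square$

The next lemma shows that the jump of an isolated steep unit cannot be hidden by the other units.

**LEMMA 2.** *Assume* IN. *There is a constant $C_1$ such that, in the notation of* (7), *every $g\in\mathcal G$ and every $0<\sigma\le1$ satisfy*
$$
\sum_{j}\min(b_j^2,1)\,Q\big(|h_j|\le\sigma\tau_j,\ |x|\le R\big)\le\sigma\Lambda^{C_1}\Big(\int\min(g^2,1)\,dQ+\frac1n\Big),
$$
*where the sum is over the nonremote units with $\alpha_j\tau_j\ge\Lambda^4$.*

**PROOF.** Consider first case IN(a), and take $C_1$ so large that $\tau_j\le\omega$. Only hyperplanes meeting $\{|x|\le R+1\}$ contribute. Let $x_j$ maximize $q$ on the intersection of $h_j$ with this ball, and put $q_j=q(x_j)$. Projecting onto $h_j$ shows that
$$
Q(|h_j|\le\sigma\tau_j,\ |x|\le R)\le CR^{d-1}q_j\sigma\tau_j . \tag{10}
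$$

(a) *Disjoint neighborhoods.* Let $\Omega_j$ be the disc in $h_j$ with center $x_j$ and radius $\omega$; for $d=1$ it is a single point. Take another member $h_k$ of the family, oriented so that $\zeta_j\cdot\zeta_k\ge0$. Let $\gamma$ be the length of the component of $\zeta_k$ parallel to the hyperplane $h_j$, so that $|\zeta_j-\zeta_k|\le2\gamma$.

If $|h_k|\le4\tau_j$ somewhere on $\Omega_j$, then $|t_j-t_k|\le4\tau_j+4R\gamma$, and so $\Delta(h_j,h_k)\le4\tau_j+6R\gamma$. Since $\tau_j\le\Lambda^{-C_1}\Delta(h_j,h_k)$, this forces $\gamma\ge\Delta(h_j,h_k)/(12R)$. The fraction of $\Omega_j$ on which $|h_k|\le4\tau_j$ is then at most
$$
\frac{C\tau_j}{\gamma\omega}\le\frac{CR\,\tau_j}{\omega\,\Delta(h_j,h_k)} .
$$
For large $C_1$ these fractions sum to at most $\frac12$. Remote hyperplanes are farther than $4\tau_j$ from $\Omega_j$. Hence all other hyperplanes are farther than $4\tau_j$ from each point of a subset $\Omega_j'$ having at least half the measure of $\Omega_j$. The sets
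$$
U_j=\{x+s\tau_j\zeta_j:x\in\Omega_j',\ |s|\le1\}
$$
are disjoint, because $h_j$ is the unique nearest hyperplane on $U_j$. Also $q\ge q_j/2$ on $U_j$.

(b) *The jump on one segment.* Fix $x\in\Omega_j'$. For complex $|s|\le2$, the argument of every other unit at $x+s\tau_j\zeta_j$ lies in $\{|\operatorname{Im}z|\le|\operatorname{Re}z|\}$, where $|\tanh z|\le2$. The sum of all terms of $g$ except the $j$th is thus analytic in $s$ and bounded by $4e^\Lambda$ on this disc.

Let $P$ be its Taylor polynomial of degree $D=\lceil10\Lambda\rceil$. Cauchy's estimates and $\alpha_j\tau_j\ge\Lambda^4$ give, for real $s$,
$$
|g(x+s\tau_j\zeta_j)-P(s)-b_j\operatorname{sign}s|\le e^{-4\Lambda}\qquad\text{if }\ \frac1{8D^2}\le|s|\le1 .
$$
One of $|P(0)\pm b_j|$ is at least $|b_j|$. Suppose it is the one with the plus sign; otherwise use $[-1,0]$ in what follows. Markov's polynomial inequality gives $\max_{[0,1]}|P'|\le2D^2\max_{[0,1]}|P+b_j|$. Hence $|P+b_j|\ge|b_j|/2$ on a subinterval of $[0,1]$ of length $1/(4D^2)$. Consequently
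$$
\min(b_j^2,1)\le8\{\min(g^2,1)+1/n\}
$$
on a set of values of $s$ of measure at least $1/(8D^2)$.

Integrating over $U_j$ gives
$$
c\,\omega^{d-1}D^{-2}q_j\tau_j\min(b_j^2,1)\le\int_{U_j}\{\min(g^2,1)+1/n\}\,dQ .
$$
Sum over $j$ and use (10). The resulting factor $C(R/\omega)^{d-1}D^2$ is at most $\Lambda^{C_1}$ for large $C_1$.

In case IN(b), the endpoints of the support belong to the family of hyperplanes. Each interval $\{|h_j|\le\tau_j\}$ therefore either misses the support or lies inside it, where $q$ is between positive constants. The same argument applies. $\square$

The last lemma is the source of the constant $\frac12$.

**LEMMA 3.** *Fix $C_2\ge1$. There is a collection of at most $e^{m\chi}\Lambda^{Cm}$ sets $\Xi\subset\mathcal H$, each of size at most $m\Lambda^C$, with the following property. For every family of between $2$ and $m$ hyperplanes in $\mathcal H$, one of the sets $\Xi$ contains a point within $\rho_j$ of $h_j$ for every $j$.*

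**PROOF.** The space $\mathcal H$ has diameter at most $8R$. A ball of radius $w$ in it has a $\rho$-net of size at most $C(w/\rho)^d$ for $\rho\le w$. Fix such nets in advance, including a $1/n$-net $\mathcal H_0$ of $\mathcal H$ of size at most $n^d\Lambda^C$. We use the fact that for $k\le m\le N$, a set of size at most $N$ has at most
$$
(eN/k)^k\le e^m(N/m)^k \tag{11}
$$
subsets of size at most $k$.

Consider the $O(\Lambda)$ radii $w=2^i/n$, $i\ge0$, up to the first that is at least $8R$. Let $N_j(w)$ count the indices $k$, including $j$, with $\Delta(h_j,h_k)\le w$. Each $j$ has a radius $w_j$ such that, with a constant $C_4$,
$$
N_j:=N_j(w_j)\ge2,\qquad\rho_j\ge\frac{w_j}{N_j\Lambda^{C_4}} . \tag{12}
$$
Indeed, if $N_j(1/n)\ge2$, take $w_j=1/n$. Otherwise
$$
\Phi_j\le1+\sum_{w:\,N_j(w)\ge2}\frac{2N_j(w)}w\le\Lambda^C\max_{w:\,N_j(w)\ge2}\frac{N_j(w)}w,
$$
and we take a maximizing radius. Call $j$ *crowded* if $N_j\ge\Lambda^3$, and *sparse* otherwise. Let $m_1$ and $m_2$ be the numbers of crowded and sparse indices.

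(a) *Crowded indices.* Group them by $w=w_j$ and by the power of two $N'$ with $N'\le N_j<2N'$. In each group choose a maximal set of indices, called hubs, whose sets $\{k:\Delta(h_j,h_k)\le w\}$ are pairwise disjoint. A group has at most $m/N'$ hubs, and each of its members is within $2w$ of a hub.

There are at most $Cm/\Lambda^2$ hubs in all. For each, record $w$, $N'$ and a nearest point of $\mathcal H_0$. There are at most $e^{Cm}$ possible records.

Around each recorded point take a net of mesh $w/(2N'\Lambda^{C_4})$ in the ball of radius $3w$. Together these nets have at most
$$
\sum_{\text{groups}}\frac m{N'}(N'\Lambda^C)^d\le m^d\Lambda^C
$$
points. By (12), a subset $\Xi_1$ of at most $m_1$ of these points approximates every crowded $h_j$ within $\rho_j$. By (11), there are at most $m^{(d-1)m_1}\Lambda^{Cm}$ possibilities for $\Xi_1$.

(b) *Sparse indices.* For each sparse $j$ choose $j'\ne j$ with $\Delta(h_j,h_{j'})\le w_j$. If $j'$ is crowded, then $\rho_{j'}\le\max\{\Delta(h_j,h_{j'}),1/n\}\le w_j$, so $h_j$ is within $2w_j$ of $\Xi_1$.

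The remaining pairs $(j,j')$ consist of sparse indices. Go through them in increasing order of $w_j$, and keep a pair if it is disjoint from those already kept. At most $m_2/2$ pairs are kept. Every pair $(j,j')$ meets a kept pair $(l,l')$ with $w_l\le w_j$, and then $\Delta(h_j,h_l)\le2w_j$.

Let $\Xi_2$ consist of nearest points of $\mathcal H_0$ to the first members of the kept pairs. By (11), there are at most $(n^d/m)^{m_2/2}\Lambda^{Cm}$ possibilities for $\Xi_2$. Every sparse $h_j$ is within $3w_j$ of $\Xi_1\cup\Xi_2$.

(c) *The set $\Xi$.* For each point of $\Xi_1\cup\Xi_2$ and each radius $w$, take a net of mesh $w\Lambda^{-C_4-3}$ in the ball of radius $3w$ about that point. Let $\Xi$ be the union of these nets and $\Xi_1$. It has at most $m\Lambda^C$ points, and by (12) it approximates every $h_j$ within $\rho_j$. It is determined by $\Xi_1$ and $\Xi_2$. Finally,
$$
m_1(d-1)\log m+\frac{m_2}2\log\frac{n^d}m\le m\chi ,
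$$
and there are at most $(m+1)^2$ values of $(m_1,m_2)$. $\square$
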